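# A log³ T Law and Exact Regret Exponents for Gaussian Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with ranking feedback, the learner sees only the order of the arms' empirical means. Maran et al. [2024] showed that a worst-case regret of order $T^\beta$, with $\beta<1$, then forces polynomial regret on some fixed instance. We determine which arms and which instances must pay this price. We assume unit-variance Gaussian rewards with means in $(0,1)$, a fixed number of arms, and a known horizon $T\to\infty$. We consider policies with worst-case regret at most $T^{\beta+o(1)}$, where $1/2\le\beta<1$.

When the means are distinct, the second-best arm needs $T^{1-\beta+o(1)}$ pulls in expectation, while for every lower arm $\Theta(\log^3T)$ pulls are necessary and sufficient. For the third-best arm we find the exact leading constant, which does not depend on the gaps. For the $r$-th best arm we find it within a factor of 16, and it has order $r^{-4}$.

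We also compute the optimal regret exponent of every instance. With a unique best arm, it is $1-\beta$, $(1-\beta)/2$ or $0$, according to whether one, two or at least three arms share second place. With several best arms it is $0$. Already with three arms, no single policy attains all these exponents.

## 1 Introduction

*Bandits with ranking feedback* were introduced by Maran et al. [2024] to study how much a learner loses when rewards are hidden and only the order of the empirical means is shown. With numerical Gaussian rewards, one policy can have optimal worst-case regret and pull each suboptimal arm $O(\log T)$ times [Ménard and Garivier, 2017]. With rankings, these goals conflict. Using two-armed Bernoulli instances, Maran et al. prove that an instance-dependent bound $\sum_iC(\Delta_i)T^\alpha$ and a worst-case bound $O(T^\beta)$ can coexist only if $2\alpha+\beta\ge1$. Their reason is that a ranking which never changes says little about the size of a gap.

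That result leaves open whether every suboptimal arm, and every instance, is costly. We show that the answer depends on an effect that needs at least three arms. Suppose that two arms are sampled many times and then left alone, so that their empirical means form the *walls* of a corridor. We now pull a third arm, the *ruler*, which has few samples and therefore fluctuates widely. If it stays between the walls, then the corridor is very unlikely to be narrow. Under this schedule, an unchanged ranking is strong evidence of a gap.

**Original contributions.** We work with unit-variance Gaussian rewards, means in $(0,1)$, a fixed number $n\ge3$ of arms, and a known horizon $T\to\infty$. We consider policies whose worst-case regret is at most $T^{\beta+o(1)}$, with $\beta\in[1/2,1)$.

For distinct means, we prove the following bounds on the expected number of pulls, up to lower-order terms. Here $c_\beta=8(1-\beta)^3/(27\kappa^2)$, and $\kappa$ is the universal constant of Definition 2. One algorithm achieves the whole right column.

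| Arm | Necessary | Sufficient |
|---|---|---|
| second best | $T^{1-\beta-o(1)}$ | $T^{1-\beta+o(1)}$ |
| third best | $c_\beta\log^3T$ | $c_\beta\log^3T$ |
| $r$-th best, $r\ge4$ | $c_\beta(r-2)^{-4}\log^3T$ | $c_\beta\lfloor(r-1)/2\rfloor^{-4}\log^3T$ |

We then allow exact ties and find the best regret exponent of each instance. For $\beta=1/2$, the possible values are $1/2$, $1/4$ and $0$. In particular, if every arm is listed twice, worst-case regret $T^{1/2+o(1)}$ is compatible with subpolynomial regret on every instance.

These results are asymptotic, and we do not optimize the worst-case dependence on $n$ or the $T^{o(1)}$ factors. The exact constant for $r\ge4$ remains open.

**Related works.** The closest work is Maran et al. [2024]. Besides the trade-off, it gives DREE, whose instance-dependent regret is barely superlogarithmic, and R-LPE, whose worst-case regret is $\tilde O(\sqrt T)$ for Gaussian rewards. From that paper we take the model, the use of an unchanging ranking in lower bounds, and the idea of analyzing phased elimination through Brownian motion. Liu et al. [2026] study rankings of instantaneous and time-averaged utilities in adversarial environments. With numerical rewards, the classical per-arm lower bounds are due to Lai and Robbins [1985], and Ji et al. [2026] determine the minimax regret with several optimal arms up to logarithmic factors. We know of no earlier matching per-arm bounds for ranking feedback.

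Several of our probabilistic ideas are classical. The corridor estimate belongs to the theory of small deviations [Mogul'skii, 1974]. Balancing the cost of opening a gap against the cost of staying inside it is the mechanism of Donsker and Varadhan [1975]. The role of tied arms resembles that of the pursuers in capture problems [Bramson and Griffeath, 1991, Krapivsky and Redner, 1996, Li and Shao, 2001]. The representation of a difference of two unequally sampled Gaussian means by one Brownian motion goes back to Robbins and Siegmund [1974].

**Paper structure.** Section 2 defines the model. Section 3 treats distinct means and presents the algorithm, and Section 4 treats ties. Appendices A, B and C prove the corridor estimate, the lower bounds and the upper bounds, respectively.

## 2 Problem formulation

**Setting and interaction.** There are $n\ge3$ arms. Arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards, and an *instance* is a vector $\mu\in(0,1)^n$. Let $X_{i,s}$ be the average of the first $s$ rewards of arm $i$, with $X_{i,0}=0$. Let $Z_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. In round $t\in[T]$, the learner pulls one arm and observes the order of the numbers $X_{i,Z_i(t)}$, with ties broken by a fixed rule.

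Comparing covariances shows that we may write
$$X_{i,s}=\mu_i+W_i(1/s),\qquad s\ge1,$$
where $W_1,\dots,W_n$ are independent standard Brownian motions. In the analysis of a fixed instance, we number the arms so that $\mu_1\ge\dots\ge\mu_n$. The learner does not know this numbering.

**Policies and regret.** A policy chooses each arm as a function of $T$, the past rankings, and an independent random seed $U$. Its regret is
$$R_T(\mu)=\sum_i\Delta_i\,\mathbb E[Z_i(T)],\qquad \Delta_i=\max_j\mu_j-\mu_i.$$

**Definition 1.** Let $\beta\in[1/2,1)$. A policy is *$\beta$-safe* if $\sup_\mu R_T(\mu)\le T^{\beta+o(1)}$.

For example, R-LPE is $1/2$-safe. Throughout, $L=\log T$, and $n$ and $\beta$ are fixed. Asymptotic notation may depend on the instance, except in worst-case bounds.

## 3 Analysis with distinct means

### 3.1 Instance-dependent lower bound

We first measure how hard it is for an empirical mean to stay in a narrow interval. Let $\varphi$ be the standard normal density.

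**Definition 2.** For $w>0$, let $\mathsf P_w$ be the integral operator on $L^2[0,w]$ with kernel $\varphi(x-y)$. Set
$$\lambda(w)=-\log\|\mathsf P_w\|,\qquad\kappa=\int_0^\infty\lambda(w)\,dw,\qquad c_\beta=\frac{8(1-\beta)^3}{27\kappa^2}.$$

**Lemma 1 (Corridor lemma).** *We have $0<\kappa<\infty$. For a standard Brownian motion $W$, the following hold.*

*(a) As $\epsilon\to0$,*
$$\mathbb P\big(|W(1/s)|\le\epsilon/2\text{ for all integers }s\ge1\big)\ge e^{-(\kappa+o(1))/\epsilon}.$$

*(b) For every interval $I$ of length $\epsilon$ and all integers $1\le k<k'$,*
$$\mathbb P\big(W(1/s)\in I\text{ for }s=k,\dots,k'\big)\le\epsilon\sqrt{k'}\exp\Big(-\frac1\epsilon\int_{\epsilon(k+1)}^{\epsilon(k'+1)}\lambda(w)\,dw\Big).$$

The lemma explains the cube of the logarithm. Suppose that an optimal arm appears worse than the leader by $\epsilon$ after $m$ pulls, and that $q$ other arms stay in separate corridors between them. The first event has probability about $e^{-m\epsilon^2/2}$, and the second about $e^{-\kappa q^2/\epsilon}$. The most likely such deception has exponent
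$$\min_{\epsilon>0}\Big\{\frac{\kappa q^2}{\epsilon}+\frac{m\epsilon^2}{2}\Big\}=\frac32\big(\kappa^2q^4m\big)^{1/3},\tag{1}$$
attained at $\epsilon=(\kappa q^2/m)^{1/3}$. A $\beta$-safe policy can afford it only when (1) reaches $(1-\beta)L$, that is, when $m=c_\beta L^3/q^4$.

**Theorem 1 (Instance-dependent lower bound).** *If $\mu_1>\dots>\mu_n$, every $\beta$-safe policy satisfies $\mathbb E[Z_2(T)]\ge T^{1-\beta-o(1)}$ and*
$$\liminf_{T\to\infty}\frac{\mathbb E[Z_r(T)]}{\log^3T}\ge\frac{c_\beta}{(r-2)^4}\qquad(3\le r\le n).$$

### 3.2 Instance-dependent upper bound

Algorithm 1, Ranking Corridor Elimination (RaCE), starts with an *opening test*. The odd-ranked arms serve as walls and the even-ranked arms as rulers. If the ranking does not change, only the top two arms are retained. The algorithm then runs in phases, each of which builds one corridor.

There are two modes. In mode *drop*, eliminated arms are never pulled again. In mode *keep*, they continue for a while to serve as rulers. The parameters are
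$$k_0=\lceil L^{2/3}\rceil,\qquad K=\lceil e^{\sqrt L}\rceil,\qquad M=T^{1-\beta},$$
$$m_1=m_2=\lceil L^4\rceil,\qquad m_r=\Big\lceil\frac{c_\beta L^3}{\lfloor(r-1)/2\rfloor^4}\Big\rceil\quad(r\ge3).$$
We take $T$ large enough that $L^2\le m_r\le K$ for all $r$. Execution stops after $T$ pulls.

**Algorithm 1: Ranking Corridor Elimination (RaCE)**

*Opening test.*

1. Pull every arm $k_0$ times. Let $a_1,\dots,a_n$ be the ranking, best first.
2. Bring $a_r$ to $m_r$ pulls, first for all odd $r$ and then for all even $r$.
3. If the ranking never changed during Line 2, set $S=\{a_1,a_2\}$. Otherwise set $S=[n]$.

*Phase $p=1,2,\dots$, with $k=K^p$ and $k'=K^{p+1}$.*

4. If $|S|=1$, play that arm until the end. Otherwise, set $A=[n]$ if the mode is *keep* and $k\le M$, and $A=S$ in all other cases. If $p=1$, bring every arm of $A$ to $k$ pulls.
5. While the highest-ranked arm of $S$ has fewer than $k'$ pulls, pull it. Then let the *leader* $a$ and the *target* $d$ be the highest- and lowest-ranked arms of $S$.
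6. Bring $d$ to $k'$ pulls. Then bring the other arms of $A$ to $k'$ pulls, one arm at a time.
7. Simultaneously remove from $S$ all arms selected by Definition 3.

**Definition 3 (Elimination rules).** The *turn* of an arm in Line 6 includes the ranking just before that arm is processed. Arm $j$ *sweeps* arm $i$ in a phase if $j$ is ranked above $i$ at the end of Line 5 and throughout Line 6.

- *Corridor rule.* Select $d$ if a third arm, during its turn, is ranked below $a$ and above $d$ at all of its counts $s_0,\dots,s_1$, where $1/s_0-1/s_1\ge L^3/k'$.
- *Sweep rule.* Select $i$ if some $j\in S$ has swept $i$ in each of the phases $p_0,\dots,p$, where $1\le p_0\le p$ and $K^{p+1}\ge MK^{p_0/2}$.

**Theorem 2 (Instance-dependent upper bound).** *If $\mu_1>\dots>\mu_n$, RaCE in mode drop satisfies $\mathbb E[Z_2(T)]\le T^{1-\beta+o(1)}$ and*
$$\mathbb E[Z_r(T)]\le\frac{c_\beta\log^3T}{\lfloor(r-1)/2\rfloor^4}+O(1)\qquad(3\le r\le n).$$

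The constants in Theorems 1 and 2 coincide for $r=3$ and differ by a factor of at most 16 for every $r$. They are also summable in $r$. All arms below the second therefore receive $O(\log^3T)$ pulls together, with a leading constant bounded independently of $n$ and of the gaps.

### 3.3 Instance-independent upper bound

The next theorem places RaCE in the class to which Theorem 1 applies. It does not assume distinct means.

**Theorem 3 (Instance-independent upper bound).** *RaCE is $\beta$-safe in both modes.*

## 4 Analysis with tied means

For a non-constant instance, a *runner-up* is an arm whose mean is the largest value below $\mu_1$. Let $b$ be the number of runners-up.

**Theorem 4 (Optimal exponent of each instance).** *For a non-constant instance $\mu$, define*
$$\alpha(\mu)=\begin{cases}1-\beta&\text{if the optimal arm is unique and }b=1,\\(1-\beta)/2&\text{if the optimal arm is unique and }b=2,\\0&\text{otherwise.}\end{cases}$$
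*In the first two cases, every $\beta$-safe policy has $R_T(\mu)\ge T^{\alpha(\mu)-o(1)}$. In all cases, RaCE has $R_T(\mu)\le T^{\alpha(\mu)+o(1)}$, in mode keep if the optimal arm is unique and in mode drop otherwise.*

The exponents arise as follows. A ruler with the same mean as a wall stays outside the corridor for $m$ pulls with probability about $m^{-1/2}$. If $h$ such events are needed to block an elimination, the expected cost is about $\max_{m\le M}m^{1-h/2}$. A unique optimal arm gives $h=b-1$. Two optimal arms already give $h=2$, because Line 5 forces the other optimal arm below every value taken by the leader.

**Corollary 1.** *Suppose that every arm is offered in two independent copies, which are ranked separately. Then RaCE in mode drop, with $\beta=1/2$, has worst-case regret $T^{1/2+o(1)}$ and regret at most $T^{o(1)}$ on every fixed instance.*

The use of two modes in Theorem 4 cannot be avoided.

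**Theorem 5 (No policy attains all exponents).** *Let $n=3$, $\mu=(\frac34,\frac14,\frac14)$ and $\nu=(\frac34,\frac34,\frac14)$. Every $\beta$-safe policy satisfies*
$$R_T(\mu)^2\,\big(1+R_T(\nu)\big)\ge T^{3(1-\beta)/2-o(1)}.$$

A policy attaining both $\alpha(\mu)$ and $\alpha(\nu)$ would make the left side at most $T^{1-\beta+o(1)}$.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.
- M. Bramson and D. Griffeath. Capture problems for coupled random walks. In *Random Walks, Brownian Motion, and Interacting Particle Systems*. Birkhäuser, 1991.
- M. D. Donsker and S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.*, 28, 1975.
- K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
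- P. L. Krapivsky and S. Redner. Kinetics of a diffusive capture process: Lamb besieged by a pride of lions. *J. Phys. A*, 29, 1996.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.
- W. V. Li and Q.-M. Shao. Capture time of Brownian pursuits. *Probab. Theory Related Fields*, 121, 2001.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.
- D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, and M. Restelli. Bandits with ranking feedback. *NeurIPS*, 2024.
- P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
- A. A. Mogul'skii. Small deviations in a space of trajectories. *Theory Probab. Appl.*, 19, 1974.
- P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.
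- H. Robbins and D. Siegmund. Sequential tests involving two populations. *J. Amer. Statist. Assoc.*, 69, 1974.

## A Proof of the corridor lemma

We use the following standard facts about a Brownian motion $B$ [Mörters and Peres, 2010]. For $x,t>0$:

- **(F1)** $\mathbb P(\sup_{[0,t]}B\le x)\le x/\sqrt t$.
- **(F2)** $\mathbb P(\sup_{[0,t]}|B|\ge x)\le2e^{-x^2/(2t)}$.
- **(F3)** $\frac2\pi e^{-\pi^2t/(8x^2)}\le\mathbb P(\sup_{[0,t]}|B|\le x)\le\frac4\pi e^{-\pi^2t/(8x^2)}$.
- **(F4)** For fixed $\gamma>0$, $\mathbb P(-\gamma<B<\rho\text{ on }[0,1])=\Omega(\rho)$ as $\rho\to0$.

To obtain (F4), require $B$ to hit $-\gamma/2$ before $\rho$ and then to move by less than $\gamma/2$ for one unit of time.

We also use the inequality of Anderson [1955]. If $Y,Y'$ are independent centered Gaussian vectors and $C$ is convex and symmetric, then $\mathbb P(Y+Y'\in C)\le\mathbb P(Y\in C)$.

*Proof of Lemma 1.* The function $\lambda$ is nonnegative and nonincreasing. Bounding the kernel gives $w\varphi(w)\le\|\mathsf P_w\|\le w\varphi(0)$. The kernel also dominates that of Brownian motion killed outside $[0,w]$, so $\lambda(w)\le\pi^2/(2w^2)$. Hence $0<\kappa<\infty$.

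Read $W(1/s)$ as a walk running from large $s$ to small $s$. Its steps $W(1/s)-W(1/(s+1))$ are independent, with standard deviations $\sigma_s\in[1/(s+1),1/s]$.

(b) Let $\mathsf Q_s$ be the operator on $L^2(I)$ whose kernel is the transition density of step $s$. By scaling,
$$\|\mathsf Q_s\|=e^{-\lambda(\epsilon/\sigma_s)}\le e^{-\lambda(\epsilon(s+1))}.$$
The density $f$ of $W(1/k')$ is at most $\sqrt{k'}$. The probability in question is therefore
$$\langle f,\mathsf Q_{k'-1}\cdots\mathsf Q_k1\rangle_{L^2(I)}\le\epsilon\sqrt{k'}\exp\Big(-\sum_{j=k+1}^{k'}\lambda(\epsilon j)\Big).$$
Comparing the sum with an integral proves (b).

(a) Fix $0<x_0<\dots<x_J$ with $x_0<1$, and put $s_j=\lceil x_j/\epsilon\rceil$. For $s_{j-1}\le s<s_j$, increase the standard deviation of step $s$ to $\epsilon/x_{j-1}$. This cannot increase the probability, by Anderson's inequality applied to finitely many coordinates and a limit. We bound three ranges of $s$ using the Markov property.

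For $s\ge s_J$, (F3) gives probability at least $\frac2\pi e^{-\pi^2/(2x_J\epsilon)}$.

For the intermediate blocks, note that $\mathsf P_w$ is compact and self-adjoint with a continuous positive kernel. Its top eigenfunction $\psi$ is thus continuous and strictly positive on $[0,w]$, and
$$\mathsf P_w^N1\ge e^{-N\lambda(w)}\,\frac{\min\psi}{\max\psi}.$$
From any starting point in the corridor, the walk survives block $j$ with probability at least a constant times $e^{-(s_j-s_{j-1})\lambda(x_{j-1})}$. The constant does not depend on $\epsilon$.

For $s<s_0$ and small $\epsilon$, we have $\epsilon s\le\epsilon/\sigma_s\le1$. Step $s$ then stays in the corridor with probability at least $\epsilon s\varphi(1)$.

Writing $P_\epsilon$ for the probability in (a), we obtain
$$\limsup_{\epsilon\to0}\epsilon\log\frac1{P_\epsilon}\le\frac{\pi^2}{2x_J}+\sum_{j=1}^J(x_j-x_{j-1})\lambda(x_{j-1})+\int_0^{x_0}\log\frac1{x\varphi(1)}\,dx.$$
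Refine the partition, and then let $x_0\to0$ and $x_J\to\infty$. The right side tends to $\kappa$. ∎

## B Proofs of the lower bounds

### B.1 Arms below the runner-up

*Proof of Theorem 1 for $r\ge3$.* Put $q=r-2$, fix $\eta\in(0,1)$, and let $m=\lfloor(1-\eta)^3c_\beta L^3/q^4\rfloor$. It suffices to prove that $\mathbb P_\mu(Z_r(T)<m)\to0$.

**Step 1: reduction to countably many types.** Almost surely, $X_{i,s}\to\mu_i$ for each $i$, and the numbers $0$, $\mu_i$ and $X_{i,s}$ ($s\ge1$) are all distinct. There are then disjoint open intervals around the means such that the interval around $\mu_i$ contains no $X_{j,t}$ with $j\ne i$. Hence there is a least $H\ge1$ such that replacing every $X_{i,s}$, $s>H$, by $\mu_i$ changes no comparison between different arms.

Define the *type* $\omega$ to be $H$ together with the order of $0$, the means, and the *early values* $X_{i,s}$, $1\le s\le H$. There are countably many types, and their law does not depend on $T$. The type and the seed determine the run, and in particular the number $z(\omega,U)$ of pulls of arm $r$. By dominated convergence, it is enough to show that $\mathbb P(z(\omega,U)<m)\to0$ for each fixed $\omega$.

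**Step 2: an instance that imitates $\omega$.** Let $\epsilon=(\kappa q^2/m)^{1/3}=\Theta(1/L)$ and $\rho=\epsilon^2$. Define intervals $I_1>\dots>I_n$ as follows.

- $I_1=[1/2-\rho,\,0.6]$.
- $I_2,\dots,I_{r-1}$ have length $\epsilon/q$, and each lies at distance $\rho$ below its predecessor.
- $I_r=[0.4,\,y]$, where $y=1/2-\epsilon-r\rho$.
- $I_{r+1},\dots,I_n$ are fixed, disjoint, nondegenerate closed subintervals of $[0.1,0.3]$.

Let $\mu'_1=1/2$ and $\mu'_r=1/2+\rho$, and let every other $\mu'_i$ be the midpoint of $I_i$. Under $\mu'$, arm $r$ is optimal by a margin of $\rho$.

For large $T$, the sets $\{0\},I_n,\dots,I_1$ are at mutual distance at least $\rho$. We can therefore assign to the early values disjoint subintervals of $[-1,1]$, of length $\rho/(2nH)$, that avoid these sets and are ordered as in $\omega$. In this ordering, $I_i$ takes the place of $\mu_i$. Let $E$ be the event that:

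1. $X_{i,s}\in I_i$ for all $i$ and $s>H$, where for $i=r$ we require this only up to $s=m$;
2. every early value lies in its assigned interval.

**Step 3: the probability of $E$ under $\mu'$.** Consider the first condition one arm at a time. Arm 1 contributes $\Omega(\rho)$ by (F4), and each arm below $r$ contributes a constant by (F3). Each of the $q$ intermediate arms contributes at least $e^{-(\kappa+o(1))q/\epsilon}$ by Lemma 1(a).

For arm $r$, it suffices that $X_{r,m}\in[y-2\rho,y-\rho]$ and that $W_r(v)-W_r(1/m)\in(-0.05,\rho)$ for $v\in[1/m,1]$. These events are independent. By (F4), their joint probability is at least
$$\Omega(\rho^2)\exp\big(-m(\epsilon+(r+3)\rho)^2/2\big).$$

Given all later values, the differences $X_{i,s}-X_{i,H+1}$, $1\le s\le H$, have a fixed nondegenerate Gaussian law. The second condition therefore has conditional probability $\Omega(\rho^{nH})$. Fixed powers of $\rho$ are $T^{-o(1)}$, so (1) gives
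$$\mathbb P_{\mu'}(E)\ge T^{-(1-\eta)(1-\beta)-o(1)}.$$

**Step 4: conclusion.** On $E\cap\{z(\omega,U)<m\}$, induction over the rounds shows that the run under $\mu'$ is the run of type $\omega$. Since $U$ is independent of $E$,
$$T^{\beta+o(1)}\ge R_T(\mu')\ge\rho\,(T-m)\,\mathbb P_{\mu'}(E)\,\mathbb P(z(\omega,U)<m).$$
Thus $\mathbb P(z(\omega,U)<m)\le T^{-\eta(1-\beta)+o(1)}\to0$. ∎

### B.2 The runners-up

The next lemma bounds from below the probability that two close arms never switch, whatever the sampling schedule.

**Lemma 2.** *For every $\gamma>0$, there are $c,m_0>0$ with the following property. Let $m\ge m_0$. Let $(s_l,t_l)$ be a finite deterministic sequence of pairs of positive integers, nondecreasing in both coordinates, with $\min(s_l,t_l)\le m$. Then, with probability at least $cm^{-1/2}$,*
$$W_1(1/s_l)-W_2(1/t_l)>m^{-1/2}\ \text{ for all }l,\qquad\text{and}\qquad\max_{i=1,2}\sup_{[0,1]}|W_i|<\gamma.$$

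*Proof.* Join $(0,0)$, the points $(1/s_l,1/t_l)$ in reverse order, and $(1,1)$ by a polygonal path $(u_1(v),u_2(v))$, parametrized by $v=u_1+u_2\in[0,2]$. Set $Y_i(v)=W_i(u_i(v))$. The pair $(Y_1,Y_2)$ has independent increments, and $B=Y_1-Y_2$ is a standard Brownian motion. All the given points have $v\ge1/m$.

Write $x=m^{-1/2}$. Let $D(v)$ be the event that $B>x$ on $[1/m,v]$, which is certain if $v<1/m$. Conditioning on $B(1/m)$ and using (F1) gives
$$\mathbb P(D(v))\le x\sqrt{2/v},$$
and this bound is trivial for $v\le2/m$.

Now let $2/m\le v\le1$. With constant probability, $B(1/m)\ge2x$. Given this, the reflection principle shows that $D(v)\cap\{B(v)\ge\sqrt v\}$ has probability at least $\mathbb P(|\mathcal N(0,v-1/m)-\sqrt v|\le x)$. Consequently, for an absolute constant $c_0>0$,
$$\mathbb P\big(D(v),\ B(v)\ge\sqrt v\big)\ge c_0x.$$

Let $N_j$ be the event that $Y_1$ or $Y_2$ moves by more than $2^{-j/4}$ from its initial value on $[2^{-j-1},2^{-j}]$. It is independent of $D(2^{-j-1})$, and $\mathbb P(N_j)\le4e^{-2^{j/2}}$ by (F2). Therefore
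$$\mathbb P\Big(D(2^{-J})\cap\bigcup_{j\ge J}N_j\Big)\le8x\sum_{j\ge J}2^{j/2}e^{-2^{j/2}}.$$
Fix $J$ so that the right side is at most $c_0x/2$ and $\sum_{j\ge J}2^{-j/4}<\gamma/2$. Put $v=2^{-J}$ and take $m_0>4/v$.

With probability at least $c_0x/2$, the event $D(v)$ holds, $B(v)\ge\sqrt v$, and $|Y_1|,|Y_2|<\gamma/2$ on $[0,v]$. Independently, both $Y_i$ move by less than $\min(\gamma/2,\sqrt v/4)$ on $[v,2]$ with a probability bounded below in terms of $\gamma$ only, by (F3). In that case $B\ge\sqrt v/2>x$ on $[v,2]$, and both conclusions hold. ∎

*Proof of the lower bounds in Theorem 4 and of the bound on $Z_2$ in Theorem 1.* Assume that the optimal arm is unique and $b\in\{1,2\}$. Choose $\gamma>0$ smaller than a quarter of every positive difference among $0,\mu_1,\dots,\mu_n$. Call arm $i$ *confined* if $\sup_{[0,1]}|W_i|<\gamma$. We condition on the arms $i>b+1$ being confined, an event of constant probability.

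Define the *ordered run* by giving the policy the following feedback. Those arms among $1,\dots,b+1$ that have been pulled come first, in index order. All other arms follow, in the order of their empirical means. This run depends only on $U$ and $(W_i)_{i>b+1}$, so after conditioning on these we may apply Lemma 2 to its counts.

Fix $0<\eta<1-\beta$ and let $m=\lceil T^{1-\beta-\eta}\rceil$. Let $Q$ be the event that the ordered run pulls arm 2 at least $m$ times.

Consider the instance $\mu'$ with $\mu'_1=\mu_1-m^{-1/2}$, $\mu'_2=\mu_1$, and all other means unchanged. On $Q^c$, apply Lemma 2 to arms 1 and 2 over the rounds in which both counts are positive. If $b=2$, also require arm 3 to be confined. With conditional probability $\Omega(m^{-1/2})$, the actual run under $\mu'$ is then the ordered run. Hence
$$T^{\beta+o(1)}\ge R_T(\mu')\ge\Omega\Big(\frac{T-m}{m}\Big)\mathbb P(Q^c),$$
and so $\mathbb P(Q)\to1$.

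Return to $\mu$. If $b=1$, the actual run is the ordered run whenever arms 1 and 2 are confined. This gives $\mathbb E[Z_2(T)]=\Omega(m)$.

If $b=2$, confine arm 1 and, on $Q$, apply Lemma 2 to arms 2 and 3 up to the $m$-th pull of arm 2. The two runs agree up to that pull with conditional probability $\Omega(m^{-1/2})$. This gives $\mathbb E[Z_2(T)]=\Omega(\sqrt m)$. Letting $\eta\to0$ completes both cases. ∎

*Proof of Theorem 5.* Use the ordered run of $\mu$, with $m$ and $Q$ as above. On $Q$, let $N$ be the number of pulls of arm 3 before the $m$-th pull of arm 2, and let $N'=\max(N,m_0)$. Up to that pull, apply Lemma 2 to arms 2 and 3 under $\mu$ with parameter $N'$, and to arms 1 and 2 under $\nu$ with parameter $m$. In each case, confine the remaining arm. We obtain
$$R_T(\mu)\ge\Omega(m)\,\mathbb E\big[\mathbf 1_Q/\sqrt{N'}\big],\qquad1+R_T(\nu)\ge\Omega(m^{-1/2})\,\mathbb E[\mathbf 1_QN'].$$
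Hölder's inequality gives $\mathbb E[\mathbf 1_Q/\sqrt{N'}]^2\,\mathbb E[\mathbf 1_QN']\ge\mathbb P(Q)^3\to1$. The product in the theorem is thus $\Omega(m^{3/2})$, and we let $\eta\to0$. ∎

## C Proofs of the upper bounds

Throughout this appendix, $T$ is sufficiently large.

### C.1 The opening test

**Lemma 3.** *Uniformly in $\mu$, the probability that Line 3 removes an optimal arm is at most $T^{\beta-1+o(1)}$.*

*Proof.* By a union bound, we may fix the permutation $a_1,\dots,a_n$ and a position $r\ge3$ such that $a_r$ is optimal. Let $q=\lfloor(r-1)/2\rfloor$ and $c=c_\beta/q^4$. Write $Y_j=X_{a_j,m_j}$, and set
$$w_l=Y_{2l-1}-Y_{2l+1}\quad(1\le l\le q),\qquad D=Y_1-Y_r.$$
If the ranking never changes, then $w_l\ge0$ and $\sum_lw_l\le D$. Moreover, each ruler $a_{2l}$ stays in $[Y_{2l+1},Y_{2l-1}]$ at all counts from $k_0$ to $\lceil L^2\rceil$. The reward sequences of these $q$ rulers are independent of each other, of the walls, and of $D$.

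The variable $D$ is Gaussian, with nonpositive mean and variance $(1+o(1))/(cL^3)$. For fixed $y\ge0$, it follows that
$$\mathbb P(LD\ge y)\le T^{-cy^2/2+o(1)}.$$
We may therefore discard the event $LD>\sqrt{2/c}$.

Fix $\eta>0$, and round each $Lw_l$ up to a positive multiple $x_l$ of $\eta$. The number of possible vectors $(x_l)$ is bounded independently of $T$. Fix one, and let $x=\sum_lx_l$, so that $LD\ge(x-q\eta)^+$.

Condition on the walls and on $D$. Since $k_0=o(L)$, Lemma 1(b) with $\epsilon=x_l/L$ bounds the probability for ruler $l$ by $T^{-\kappa/x_l+o(1)}$. As $\sum_l1/x_l\ge q^2/x$, this vector contributes at most $T^{-\theta+o(1)}$, where
$$\theta=\frac{\kappa q^2}{x}+\frac c2\big((x-q\eta)^+\big)^2\ge\frac{\kappa q^2}{x}+\frac{cx^2}{2}-cxq\eta\ge1-\beta-O(\eta).$$
The last step uses (1) and $x\le\sqrt{2/c}+q\eta$. No estimate depends on $\mu$, and $\eta$ is arbitrary. ∎

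### C.2 Properties of a phase

A completed phase has $k'\le T$, and hence $p\le\sqrt L$. It also has $k^2\ge k'$. Put $\delta(s)=4\sqrt{L/s}$, and let $G$ be the event that the following hold for every arm $i$.

- **(G1)** For all $u<u'$ in $\{0\}\cup\{1/s:s\in[T]\}$, we have $\sup_{v\in[u,u']}|W_i(v)-W_i(u)|\le4\sqrt{L(u'-u)}$.
- **(G2)** For all $k'=K^{p+1}\le T$ and all integers $s_0<s_1\le k'$ with $1/s_0-1/s_1\ge L^3/k'$, we have $\sup_{v\in[1/s_1,1/s_0]}|W_i(v)-W_i(1/s_1)|>3\delta(k')$.

Each requirement in (G1) fails with probability at most $2T^{-8}$, by (F2). Each requirement in (G2) fails with probability $e^{-\Omega(L^2)}$, by (F3). Thus $\mathbb P(G^c)\le T^{-2}$. On $G$, we have $|X_{i,s}-\mu_i|\le\delta(s)$ for $s\in[T]$, and in a completed phase
$$|W_i(v)-W_i(1/(s+1))|\le\delta(k')\qquad\text{for }k\le s<k',\ v\in[1/(s+1),1/s].\tag{2}$$

**Lemma 4.** *On $G$, the corridor rule selects $d$ only if $\mu_d<\mu_a$.*

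*Proof.* Otherwise the corridor has width at most $2\delta(k')$. By (2), the ruler $j$ then satisfies $|W_j(v)-W_j(1/s_1)|\le3\delta(k')$ on $[1/s_1,1/s_0]$. This contradicts (G2). ∎

Let $\tau_j$ denote the count of arm $j$ at the end of Line 5.

**Lemma 5.** *For $j\in S\setminus\{a\}$, we have $X_{j,\tau_j}\le X_{j,s}$ for $k\le s\le\tau_j$, and $X_{j,\tau_j}\le X_{a,s}$ for $k\le s\le k'$.*

*Proof.* Pulling the highest arm of $S$ cannot increase the second-highest empirical mean in $S$. At the end of Line 5, $X_{j,\tau_j}$ is at most that second-highest value. It is therefore at most every value that was highest at some moment of Line 5. These include $X_{j,s}$ for $k\le s<\tau_j$ and $X_{a,s}$ for $k\le s\le k'$. ∎

To multiply probabilities across phases, we use events that depend only on increments. If $s_1\ge2s_0$, let $O_i(s_0,s_1)$ be the event that, for at least one choice of sign,
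$$\pm\big(W_i(v)-W_i(1/s_1)\big)\le(L^2+2)\,\delta(s_1)\qquad\text{for all }v\in[1/s_1,1/s_0].$$
If $s_1<2s_0$, let it be the certain event. In both cases, (F1) gives
$$\mathbb P(O_i(s_0,s_1))\le L^3\sqrt{s_0/s_1}.\tag{3}$$
On $G$, for $k\le s_0\le s_1\le k'$ and a fixed sign, (2) gives the implication
$$\pm W_i(1/s)\le L^2\delta(s_1)\text{ for }s=s_0,\dots,s_1\quad\Longrightarrow\quad O_i(s_0,s_1).\tag{4}$$

**Lemma 6.** *There are independent events $F_1,F_2,\dots$, with $\mathbb P(F_p)\le L^7K^{-1/2}$, such that the following holds on $G$. If $i,j\in S$, $\mu_j\le\mu_i$, and $j$ sweeps $i$ in a completed phase $p$, then $F_p$ occurs.*

*Proof.* Let $F_p$ be the union of the events $O_x(k,u)\cap O_x(2u,k')$ over all arms $x$ and all $u\in\{k,2k,4k,\dots\}$ with $u\le k'$. It depends only on increments over $[1/k',1/k]$, so the $F_p$ are independent. The two events in each intersection are also independent. By (3),
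$$\mathbb P(F_p)\le n(1+\log_2K)L^6\sqrt{2/K}\le L^7K^{-1/2}.$$

Order the arms by their turns in Line 6, with the leader placed first. Let $x$ be the later of $i$ and $j$, and choose $u$ with $u\le\tau_x<2u$. Lemma 5 gives $W_x(1/s)\ge-\delta(u)$ for $k\le s\le u$. By (4), $O_x(k,u)$ holds.

During the turn of $x$, the other arm already has $k'$ pulls. For $\tau_x\le s\le k'$, the sweep therefore gives
$$X_{i,s}\le X_{j,k'}\le\mu_i+\delta(k')\ \text{ if }x=i,\qquad X_{j,s}\ge X_{i,k'}\ge\mu_j-\delta(k')\ \text{ if }x=j.$$
Hence $O_x(2u,k')$ holds as well. ∎

### C.3 Instance-independent regret

*Proof of Theorem 3.* By Lemma 3, the runs in which $G$ fails or Line 3 removes an optimal arm contribute at most $T^{\beta+o(1)}$. Consider any other run.

Each removal in Line 7 has a *witness* in $S$, namely the leader or the sweeping arm. The witness is ranked above the removed arm at the end of the phase, so $S$ never becomes empty. Let $j^\circ$ be the best arm in the final set $S$, and let $\mu^*=\max_i\mu_i$. Then
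$$\sum_i\Delta_iZ_i(T)\le T(\mu^*-\mu_{j^\circ})+\sum_i(\mu_{j^\circ}-\mu_i)^+Z_i(T).\tag{5}$$

*The second term.* Suppose that $g=\mu_{j^\circ}-\mu_i>0$. Let $p_0\ge1$ be least with $2\delta(K^{p_0})<g$, so that $K^{p_0}\le64KL/g^2$. From phase $p_0$ on, $j^\circ$ sweeps $i$ as long as $i\in S$. The sweep rule then gives
$$Z_i(T)\le\min(T,K^{p_0+1})+MK^{1+p_0/2}.$$
This also covers pulls made outside $S$, which never take a count beyond $KM$. Bounding the minimum by the geometric mean and using $M\le\sqrt T$, we get
$$gZ_i(T)\le8K\sqrt{LT}+8MK^{3/2}\sqrt L\le T^{1/2+o(1)}.$$

*The first term.* Start at an optimal arm, and pass to the witness whenever the current arm is removed. Within a phase this chain moves up the ranking, so it has no repetitions and ends in the final set $S$.

By Lemma 4, the mean can decrease along the chain only at a use of the sweep rule. If that use has indices $p_0\le p$, the decrease is at most $2\delta(K^{p+1})$, and $F_{p_0},\dots,F_p$ all occur by Lemma 6. The expected value of $\mu^*-\mu_{j^\circ}$ over the runs under consideration is therefore at most
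$$n\sum_{p_0,p}2\delta(K^{p+1})\big(L^7K^{-1/2}\big)^{p+1-p_0}\le8n\sqrt L\,L^{7\sqrt L}\sum_{p_0,p}\frac{K^{p_0/2}}{K^{p+1}}\le\frac{T^{o(1)}}{M}.$$
Here the sums range over $1\le p_0\le p\le\sqrt L$ with $K^{p+1}\ge MK^{p_0/2}$. The first term of (5) thus contributes at most $T^{\beta+o(1)}$. All these bounds are uniform in $\mu$. ∎

### C.4 Instance-dependent regret

Fix a non-constant instance, and let $\gamma$ be the smallest positive difference between its means. Take $T$ so large that $2\delta(L^2)<\gamma$. On $G$, two arms with different means and at least $L^2$ pulls each are ranked correctly. This has four consequences on $G$.

1. If the ranking does not change in Line 2, it is consistent with the means.
2. The set $S$ always contains an optimal arm. Line 5 pulls only optimal arms, and the leader is optimal.
3. The target is suboptimal whenever $S$ contains a suboptimal arm.
4. In each phase, every optimal arm of $S$ sweeps every suboptimal arm of $S$.

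By the last point and the sweep rule with $p_0=1$, on $G$,
$$\text{a phase }p\text{ that starts with a suboptimal arm in }S\text{ has }K^p<M\sqrt K.\tag{6}$$

**Lemma 7.** *On $G$, consider a completed phase with a suboptimal target $d$, and let $j\in A\setminus\{a,d\}$. The corridor rule selects $d$ in each of the following cases:*

- *(i) $\mu_d<\mu_j<\mu_a$;*
- *(ii) $\mu_j=\mu_d$, and $W_j(1/s_0)>L^2\delta(k')$ for some integer $s_0\in[\tau_j,k']$;*
- *(iii) $\mu_j=\mu_a$, and $W_j(1/s_0)<-L^2\delta(k')$ for some integer $s_0\in[\tau_j,k']$.*

*Proof.* In case (i), $\tau_j=k$ and $j$ stays between the walls for its whole turn. This suffices because $K-1\ge L^3$.

In cases (ii) and (iii), (G1) gives $\delta(s_0)>L^2\delta(k')$, that is, $1/s_0>L^4/k'$. Let $s_1$ be least with $1/s_0-1/s_1\ge L^3/k'$. Then $s_1\le k'$. Since $k^2\ge k'$, we also have $1/s_0-1/s_1\le(L^3+1)/k'$. By (G1), for $s_0\le s\le s_1$,
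$$|X_{j,s}-X_{j,s_0}|\le\sqrt{L^3+1}\,\delta(k')\le(L^2-1)\,\delta(k').$$
Thus $X_{j,s}$ stays more than $\delta(k')$ from $\mu_j$, on the inner side of the wall with that mean. It is also on the inner side of the other wall, whose mean is different. ∎

*Proof of Theorem 2.* On $G$, (6) gives $Z_2(T)\le MK^{3/2}$. Together with $\mathbb P(G^c)\le T^{-2}$, this proves the first claim.

Now let $r\ge3$. Except with probability $2ne^{-\gamma^2k_0/8}$, every $|W_i|$ stays below $\gamma/2$ on $[0,1/k_0]$. In that case the ranking is correct throughout Line 2, and $Z_r(T)=m_r$.

On $G$, if Line 3 sets $S=[n]$, then each of the first $n-2$ phases removes the worst remaining arm, by Lemma 7(i). The sweep rule is inactive in these phases because $K^{n-1}<M$. So $Z_r(T)\le K^{n-1}$ always holds on $G$, and
$$\mathbb E[Z_r(T)]\le m_r+2nK^{n-1}e^{-\gamma^2k_0/8}+T^{-1}=m_r+o(1).$$
The last step uses $\log K=O(\sqrt L)$ and $k_0\ge L^{2/3}$. ∎

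*Proof of the upper bound in Theorem 4.* Let $h=\min(b-1,2)$ if the optimal arm is unique, and let $h=2$ otherwise. Then $M^{1-h/2}=T^{\alpha(\mu)}$.

Say that a completed phase *fails* if its target is suboptimal and is not removed. Let $F'_p$ be the event that $O_j(K^p,K^{p+1})$ holds for at least $h$ arms $j$. These events are independent, and $\mathbb P(F'_p)\le L^7K^{-h/2}$ by (3). We claim that, on $G$, the failure of a phase $p$ with $k\le M$ implies $F'_p$.

*Unique optimal arm, mode keep.* Here $A=[n]$. By Lemma 7(i), the target of a failing phase is a runner-up. Each of the other $b-1$ runners-up $j$ has $\tau_j=k$. By Lemma 7(ii) and (4), each satisfies $O_j(k,k')$.

*Several optimal arms, mode drop.* A suboptimal target can exist only if Line 3 set $S=[n]$. The corridor rule removes no optimal arm, by Lemma 4. The sweep rule has not yet been used, since $k\le M$. Hence $S$ contains an optimal arm $j\ne a$.

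If the phase fails, Lemma 7(iii) gives $W_j(1/s)\ge-L^2\delta(k')$ for $\tau_j\le s\le k'$. Since $\mu_j=\mu_a$, Lemma 5 extends this bound to both $W_j(1/s)$ and $W_a(1/s)$ for all $k\le s\le k'$. By (4), both $O_j(k,k')$ and $O_a(k,k')$ hold. This proves the claim.

Suppose now that $G$ holds and phase $p$ starts with a suboptimal arm in $S$. All earlier phases had suboptimal targets and, by (6), had $k\le M$. At least $p-1-n$ of them failed. The probability of this situation is therefore at most
$$2^pL^{7p}K^{-h(p-1-n)/2}\le T^{o(1)}K^{-hp/2},$$
uniformly over $p\le\sqrt L$.

In both cases, after the opening test, suboptimal arms are pulled on $G$ only in such phases. Phase $p$ costs at most $nK^{p+1}$. Using (6), we conclude that
$$R_T(\mu)\le nK+T^{-1}+T^{o(1)}\sum_{p:\,K^p<M\sqrt K}K^{p(1-h/2)}\le T^{o(1)}M^{1-h/2}=T^{\alpha(\mu)+o(1)}.\qquad∎$$
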